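# Gaussian Bimatrix Games, Nash Equilibria, and Their Typical Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic zero-sum game has a single equilibrium, whereas a general two-player game may have very many. We consider $N\times N$ games whose payoff pairs are independent and Gaussian, with a fixed correlation $\kappa$ between the two players. For every $-1<\kappa<1$, including independent payoffs, we prove that the number of Nash equilibria is exponential in $N$ with probability tending to one. For $-1<\kappa<0$ we find the exact growth rate of those equilibria whose fraction of played strategies is close to an explicit value. Near the zero-sum point the growth rate of the total number is $(1+\kappa)/2+O((1+\kappa)^2)$.

---

How much an equilibrium says about the outcome of a game depends on how many equilibria there are. If the interests of two players are exactly opposed, von Neumann's minimax solution [1] is generically unique. Otherwise Nash's theorem [2] gives existence only. Berg and Engel [3] used statistical mechanics to describe the minimax solution of a large random game, and for square games much of this picture has since been proved [4,5]. They closed by pointing to the effect of perturbing the payoffs and to the statistics of Nash equilibria in bimatrix games.

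For the second problem Berg and Weigt [6] calculated the average number of equilibria. McLennan and Berg [7] proved that this average grows like $e^{0.2816\ldots N}$ for independent payoffs. An exponentially large average may, however, be carried by rare games. Berg's replica calculation [8] predicts that a typical game also has exponentially many equilibria. Rigorous results for typical games concern equilibria of small support [9], and we know of no proof of this prediction, even for independent payoffs.

This letter gives a proof. It also shows that a weak random departure from the zero-sum condition, of any fixed strength, replaces the minimax solution by exponentially many equilibria.

Players $X$ and $Y$ have $N$ pure strategies each. When they choose $i$ and $j$ they receive $A_{ij}$ and $B_{ij}$. The pairs $(A_{ij},B_{ij})$ are independent and jointly Gaussian, with means zero, variances one and correlation $\kappa$. The square game of [3] is the case $\kappa=-1$. We rescale mixed strategies $x,y\ge0$ to Euclidean length one and denote their supports by $S,T$. With $h=Ay$ and $h'=B^Tx$, they form a Nash equilibrium if for some $u,v$

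$$h_i=u\ (i\in S),\quad h_i\le u\ (i\notin S),\qquad h'_j=v\ (j\in T),\quad h'_j\le v\ (j\notin T).\tag{1}$$

Almost surely $|S|=|T|$, and each pair of supports carries at most one equilibrium. Let $Z_m$ count the equilibria with $|S|=m$, and let $Z=\sum_mZ_m$. We write $\varphi$ for the standard Gaussian density in any dimension and $H(\mu)=\int_\mu^\infty\varphi$. "Typically" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *For every fixed $-1<\kappa<1$ there is $c>0$ such that typically $Z\ge e^{cN}$.*

**Theorem 2.** *Fix $-1<\kappa<0$ and put $k=-\kappa$. Define $\mu>0$ and $p$ by*

$$\int_\mu^\infty(z-\mu)^2\varphi(z)\,dz=kH(\mu),\qquad p=H(\mu).\tag{2}$$

*For every $\epsilon>0$, typically*

$$(p-\epsilon)|\ln k|\le\frac1N\ln\sum_{|m/N-p|\le\epsilon}Z_m\le(p+2\epsilon)|\ln k|,\tag{3}$$

$$\frac1N\ln Z\le\frac12|\ln k|+\frac1{16}\ln^2k+\epsilon.\tag{4}$$

Equation (2) has exactly one solution, because the mean square overshoot of a Gaussian above $\mu$ decreases from 1 to 0. As $\kappa\downarrow-1$ we have $p=\frac12-O(1+\kappa)$. Hence (3) and (4) confine $N^{-1}\ln Z$ to $(1+\kappa)/2+O((1+\kappa)^2)$.

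The proofs combine a second-moment calculation with concentration, following Frieze [10]. Subag [11] used second moments of the Kac–Rice formula to count critical points of spin glasses. Our shift of the fields $h,h'$ is the Onsager reaction term of mean-field theory [12]. The concentration argument treats one constraint at a time, as in work on the perceptron [13]. Here the constraints include exact equalities, which we handle by a Fourier estimate in the spirit of Berman's treatment of local times [14].

Below, $K$ denotes constants that depend only on $\kappa$ and may change from line to line. The parameter $L$ is large and fixed, and $N\to\infty$ last.

We first single out the equilibria to be counted. Let $m\ge e^{-L}N$, $\eta=L^{-3}$ and $\rho=L^{-6}$. An equilibrium of support size $m$ is *regular* if

- all entries of $Ay,By,A^Tx,B^Tx$ have modulus at most $L$, and
- at most $m/L^2$ of the numbers $\sqrt m\,x_i$ $(i\in S)$, $\sqrt m\,y_j$ $(j\in T)$, $u-h_i$ $(i\notin S)$, $v-h'_j$ $(j\notin T)$ are below $\eta$.

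The following statement reduces the lower bounds to moment estimates. We prove it last.

**Proposition.** *Let $|\kappa|<1$, $L\ge K$, $m=m_N\ge e^{-L}N$ and $\delta\ge e^{-L}$. Suppose that for all large $N$, with probability at least $e^{-\delta N}$, there are at least $e^{\sigma N}$ regular equilibria. Then typically*

$$\max(Z_m,e^{Km/L})\ge\exp\big(N(\sigma-L^K\sqrt\delta)\big).$$

Call a matrix *tame* if all its submatrices with at most $2m$ rows and $2m$ columns have operator norm at most $L\sqrt m$. Let $\mathcal G$ be the event that $A$ and $B$ are tame. Gaussian norm tails and a union bound give $\mathbb P(\mathcal G^c)\le e^{-L^2m/4}$. Since $Z_m\le e^{3Lm}$, we have $\mathbb E[Z_m;\mathcal G^c]\le1$.

Let $|S|=|T|=m$ and $|u|\le L$, and let $y\ge0$ be a unit vector supported on $T$. We call $(S,T,y,u)$ *sharp* for a matrix $C$ if, apart from at most $2m/L^2$ indices,

$$\sqrt m\,y_j\ge\eta\ (j\in T),\qquad |u-(Cy)_i|\le\tfrac14\eta\ (i\in S),\qquad u-(Cy)_i\ge\tfrac34\eta\ (i\notin S).$$

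**Lemma 1.** *If $C$ is tame, the sharp quadruples with $y$ in a given ball of radius $\rho$ involve at most $M=e^{Km/L}$ pairs $(S,T)$.*

*Proof.* Divide $[-L,L]$ into intervals of length $\eta/4$, and compare two quadruples with $u,\tilde u$ in the same interval. A non-exceptional $i\in S\setminus\tilde S$ has $(C(y-\tilde y))_i\ge\eta/4$. By tameness there are at most $64m/L^4$ such indices. A non-exceptional $j\in T\setminus\tilde T$ contributes at least $\eta^2/m$ to $|y-\tilde y|^2\le4\rho^2$. So the supports differ in at most $Km/L^2$ places, which leaves at most $e^{Km/L}$ possibilities. ∎

Two equilibria are *distant* if $|x-\tilde x|>\rho$ and $|y-\tilde y|>\rho$. Let $Z^\circ$ count a family of regular equilibria, and let $Z^{(2)}$ count its distant ordered pairs. Lemma 1 gives

$$(Z^\circ)^2\le Z^{(2)}+2MZ^\circ\quad\text{on }\mathcal G.\tag{5}$$

We next express the moments as integrals. A *configuration* $c$ consists of a row part $(S,x,u,h)$ and a column part $(T,y,v,h')$ obeying (1), with $|S|=|T|=m$. The measure $dc$ sums over the supports, uses surface measure for $x_S,y_T$, and uses Lebesgue measure for $u,v,h_{S^c},h'_{T^c}$. The cross-covariance of $Ay$ and $B^Tx$ is $\kappa xy^T$. With $s=x\cdot h$ and $s'=y\cdot h'$ their joint density is therefore

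$$P(c)=\varphi(h)\varphi(h')\psi(s,s'),\qquad
\psi(s,s')=\frac1{\sqrt{1-\kappa^2}}\exp\Big[\frac{\kappa(s+s')^2}{4(1+\kappa)}-\frac{\kappa(s-s')^2}{4(1-\kappa)}\Big].\tag{6}$$

For two distant configurations put $r=y\cdot\tilde y$ and $\beta=\sqrt{1-r^2}\ge\rho/\sqrt2$, and set

$$y_1=y,\quad y_2=(\tilde y-ry)/\beta,\qquad h_1=h,\quad h_2=(\tilde h-rh)/\beta.$$

Define $r'=x\cdot\tilde x$, $\beta'$, $x_a$ and $h'_a$ in the same way. The joint density of the four fields is

$$P(c,\tilde c)=(\beta\beta')^{-N}\prod_{a=1}^2\varphi(h_a)\varphi(h'_a)\prod_{a,b=1}^2\psi(x_a\cdot h_b,\ y_b\cdot h'_a).\tag{7}$$

**Lemma 2.** *(a) On the event $\|A\|,\|B\|\le N$, the expected number of equilibria in a set of configurations is at most $N^Km!\int P(c)\,dc$. The expected number of distant pairs in a set is at most $N^Km!^2\int P(c,\tilde c)\,dc\,d\tilde c$.*

*(b) Suppose that, on a set of configurations, all entries of $\kappa h+(s'-\kappa s)x$ and $\kappa h'+(s-\kappa s')y$ have modulus at most $L/2$. Then the expected number of equilibria in this set with $\|By\|_\infty,\|A^Tx\|_\infty\le L$ is at least*

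$$\exp(-KNe^{-L^2/K})\ m!\int P(c)\,dc.$$

*Proof.* By the Kac–Rice formula [15], the expected count is the integral of $P$ times a conditional expectation of Jacobians. For one equilibrium these are $J_A=|\det(A_{ST}|_{y^\perp},\mathbf 1)|$ and its analogue $J_B$. In this finite-dimensional setting the formula is the coarea formula, so arbitrary Borel restrictions may be inserted.

For (a), the matrix defining $J_A$ has norm at most $2N$. In suitable orthonormal bases it has a standard Gaussian block of order $m-2$ that is independent of the conditioning, obtained from directions orthogonal to $x,\tilde x$ and $y,\tilde y$. By interlacing of singular values, $J_A$ is at most $(2N)^4$ times the sum of the moduli of the minors of order $m-4$ of this block. Each minor has $L^4$ norm at most $N\sqrt{m!}$. Hölder's inequality proves (a). For $m\le4$ the norm bound alone suffices.

For (b), conditionally on $h,h'$ we have

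$$By=\kappa h+(s'-\kappa s)x+\sqrt{1-\kappa^2}\,g,$$

where $g$ is standard Gaussian on $x^\perp$. The vector $A^Tx$ has the analogous law and is independent of $By$. Šidák's inequality [16] bounds the probability of both sup-norm conditions below by $(1-2e^{-L^2/8})^{2N}$.

Given all four vectors, $J_A=(x\cdot\mathbf 1)|\det(G+R)|$. Here $x\cdot\mathbf 1\ge1$, the matrix $G$ is standard Gaussian of order $m-1$, and $R$ is fixed of rank at most one. Rotate $R$ into one column. The determinant then becomes a product of independent chi variables with $2,\dots,m-1$ degrees of freedom and one conditionally Gaussian factor of variance one. Thus each of $J_A,J_B$ exceeds $e^{-o(N)}\sqrt{m!}$ with probability at least $3/4$, which proves (b). ∎

*Proof of Theorem 2.* For $\kappa=-k$, completing squares in (6) gives

$$P(c)=\frac{\varphi(h+\alpha x)\,\varphi(h'+\alpha'y)\,e^{Q}}{\sqrt{1-k^2}}$$

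for all real $\alpha,\alpha'$, where

$$Q=\frac{\alpha\alpha'}k-\frac{k}{4(1-k)}\Big[s+s'-\frac{1-k}k(\alpha+\alpha')\Big]^2+\frac{k}{4(1+k)}\Big[s-s'+\frac{1+k}k(\alpha-\alpha')\Big]^2.\tag{8}$$

For $\alpha>0$ consider the map

$$(S,x,u,h)\mapsto g=h+\alpha x.\tag{9}$$

It is injective, since $u$ is the unique root of $|(g-u\mathbf 1)_+|=\alpha$ and $\alpha x=(g-u\mathbf 1)_+$. Its Jacobian is $\alpha^{m-1}x\cdot\mathbf 1$, and $1\le x\cdot\mathbf 1\le\sqrt N$.

We work on the event $\|A\|,\|B\|\le N$, which is typical and contains $\mathcal G$ for large $N$. Split the configurations into $O(N)$ classes according to the integer $n$ nearest to $s-s'$. In each class choose $\alpha,\alpha'>0$ with

$$\alpha-\alpha'=-\frac{kn}{1+k},\qquad\alpha\alpha'=km.\tag{10}$$

Then $Q\le m+K$. Applying (9) to both players gives

$$\mathbb E[Z_m;\ \|A\|,\|B\|\le N]\le N^Km!\,e^m(km)^{-(m-1)}\le N^Kk^{-m}.\tag{11}$$

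Markov's inequality yields the upper bound in (3).

The value of a standard Gaussian $N\times N$ zero-sum game is typically at most $N^{-3/4}$ in modulus [4, Theorem 3.1]. Applied to $A$ and $B^T$, this shows that typically every equilibrium has $u,v\ge-N^{-1/4}$. The vector $g$ in (9) then has at least $m$ entries above $-N^{-1/4}$. By Hoeffding's inequality for both players, the bound (11) gains the factor $\exp[-4N(m/N-\frac12)_+^2+o(N)]$. Maximizing over $m$ proves (4).

The main point is that a second equilibrium costs only the same factor $k^{-m}$ again. Apply (8) to each of the four factors $\psi$ in (7), with parameters $\alpha_{ab},\alpha'_{ab}$. For $a=b$ impose both equations (10). For $a\ne b$ impose only the first, together with $\alpha_{21}=\alpha'_{12}=0$. This gives

$$P(c,\tilde c)\le Ke^{2m}(\beta\beta')^{-N}\varphi(g_1)\varphi(g_2)\varphi(g'_1)\varphi(g'_2)$$

with the triangular shifts

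$$g_1=h_1+\alpha_{11}x_1,\qquad g_2=h_2+\alpha_{12}x_1+\alpha_{22}x_2,$$
$$g'_1=h'_1+\alpha'_{11}y_1,\qquad g'_2=h'_2+\alpha'_{21}y_1+\alpha'_{22}y_2.$$

Round $r,r'$ to multiples of $N^{-10}$. For distant pairs this changes the bound by a bounded factor, and there are polynomially many classes in all. Within one class and for fixed $c$,

$$g_2=\beta^{-1}\big(\tilde h+(\alpha_{22}\beta/\beta')\tilde x\big)+\text{const},\qquad
g'_2=\beta'^{-1}\big(\tilde h'+(\alpha'_{22}\beta'/\beta)\tilde y\big)+\text{const}.$$

By (9), the integral of $\varphi(g_2)\varphi(g'_2)$ over $\tilde c$ is at most $(\beta\beta')^N(km)^{-(m-1)}$. Integrating over $c$ as before, we obtain

$$\mathbb E[Z^{(2)};\mathcal G]\le N^Kk^{-2m}.\tag{12}$$

It remains to show that (11) is attained near $m=pN$. Put $\alpha=\alpha'=\sqrt{kpN}$ and invert (9) at a standard Gaussian vector $g$. By (2) and the law of large numbers, $u\to\mu$ and $|S|/N\to p$. Gaussian integration by parts gives $\mu\int_\mu^\infty(z-\mu)\varphi(z)\,dz=(1-k)p$. Hence

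$$s=u\,x\cdot\mathbf 1=\frac{1-k}k\,\alpha+o(\sqrt N).$$

The same holds for $s'$, so the negative square in (8) is $o(N)$.

Now condition on $\|g\|_\infty\le L/K_1$, where $K_1=K_1(\kappa)$ is large enough for the hypothesis of Lemma 2(b). This event has probability at least $\exp(-KNe^{-L^2/K})$, and it changes the limits above by at most $Ke^{-L^2/K}$. Typically at most $K\eta N\le m/(2L^2)$ of the weights and slacks in the definition of regularity are below $\eta$.

Some value $m$ of $|S|$ has conditional probability at least $1/(2N)$ together with these properties. Use it for both players, and let $Z^\circ$ count all regular equilibria of this size. Then $|m/N-p|\le Ke^{-L^2/K}$, and Lemma 2(b) gives

$$\mathbb EZ^\circ\ge m!\,\alpha^{-2m}e^{pN}\exp(-KNe^{-L^2/K})\ge k^{-m}\exp(-KNe^{-L^2/K}).$$

By (5), (11), (12) and the Paley–Zygmund inequality,$$\mathbb P\Big(Z^\circ\ge e^{N(p|\ln k|-e^{-L})}\Big)\ge\exp(-Ne^{-L}).$$

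Apply the Proposition with $\delta=e^{-L}$. Taking $L$ large gives the lower bound in (3). ∎

We now turn to nonnegative correlations, where (2) has no solution. Here we count equilibria that are nearly uniform on a small fraction of the strategies.

*Proof of Theorem 1.* Only $0\le\kappa<1$ remains. Put $\chi=\kappa/(1+\kappa)$. Choose a large constant $K_0$ and then a much larger $\mu$. The constants $K$ below depend on neither. Set

$$p=H(\mu),\quad m=\lfloor pN\rfloor,\quad L=\mu^4,\quad\mu_-=\mu-\eta,\quad\varepsilon=K_0/\mu.$$

Project the cube $[1-\varepsilon,1+\varepsilon]^m/\sqrt m$ radially onto the unit sphere, and partition the image according to $x\cdot\mathbf 1$. This yields a set $W$ of area $|W|\ge e^{-o(N)}(\varepsilon/\sqrt m)^m$ on which $|\sqrt m\,x_i-1|\le3\varepsilon$ and $x\cdot\mathbf 1$ varies by at most $1/N$.

Consider the configurations with $x_S,y_T\in W$, with $u,v\in[\mu,\mu+1/N]$, and with $h_i,h'_j\le\mu_-$ off the supports. They have $s,s'=s_0+O(N^{-1/2})$ for a common $s_0=\mu\sqrt m(1+O(\varepsilon))$. Since $\varphi(\mu)\ge\mu p$ and $H(\mu_-)\le2p$,

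$$I:=m!\int P\,dc=e^{o(N)}m!\binom Nm^2|W|^2\varphi(\mu)^{2m}(1-H(\mu_-))^{2(N-m)}e^{\chi s_0^2}\ge(K_0/K)^{2m}\ge e^{2m}.$$

Let $Z^\circ$ count the regular equilibria among them. Imposing also $h_i,h'_j\ge-L/4$ and using Lemma 2(b), we find $\mathbb EZ^\circ\ge I\exp(-Ne^{-L})$. We claim that

$$\mathbb E[Z^{(2)};\mathcal G]\le I^2\exp(K\mu^2p^{5/2}N).\tag{13}$$

Given (13), the bound (5) and Paley–Zygmund show that $Z^\circ\ge e^{pN}$ with probability at least $\exp(-p^{9/4}N)$. For large $\mu$ we have $L^Kp^{9/8}<p/2$, so the Proposition gives $Z_m\ge e^{pN/2}$ typically.

To prove (13), insert $\psi(s,s')\le Ke^{\chi(s^2+s'^2)/2}$ in (7). This separates the two players:

$$\mathbb E[Z^{(2)};\mathcal G]\le e^{o(N)}I^2\,\langle\Lambda\Lambda';\ \text{distant}\rangle.$$

The brackets average over independent uniform supports, weights in $W$, and values of $u,v,\tilde u,\tilde v$. The factor $\Lambda'$ is the column analogue of $\Lambda=\Lambda_0\Lambda_1$, where:

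- $\Lambda_0$ is the Gaussian weight of the row conditions of both configurations, divided by the product of their separate weights. The weight is a density for equalities and a probability for inequalities.
- $\Lambda_1$ is the conditional mean of $\exp(\chi|\Pi A|^2/2-\chi s_0^2)$ given these row conditions. Here $\Pi$ is the orthogonal projection onto the span of the four matrices $x_ay_b^T$.

Let $|S\cap\tilde S|=fm$ and $|T\cap\tilde T|=f'm$. The overlap $f$ has probability at most $(ep/f)^{fm}\le e^mp^{fm}$. We omit factors bounded in $N$, which allows us to replace $u,\tilde u$ by $\mu$. The rows contribute to $\Lambda_0$ as follows.

- A row in both supports contributes $\beta^{-1}e^{\mu^2r/(1+r)}$.
- A row in exactly one support contributes at most 1, because $(\mu_--r\mu)/\beta\le\mu_-$.
- Any other row contributes at most $1+3p$. For $r\le1/8$ it contributes at most $1+2rp^{3/2}$, because the $r$-derivative of the bivariate normal distribution function is its density, which at $(\mu_-,\mu_-)$ is at most $p^{3/2}$.

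The component of $\Pi A$ in the span of $xy^T$ and $\tilde x\tilde y^T$ is fixed by the equalities and has squared norm $2s_0^2/(1+rr')$. Call the remaining two-dimensional component $\xi$, and its conditional mean $\bar\xi$. A standard Gaussian conditioned on linear equalities and a convex set satisfies $\mathbb Ee^{\theta\cdot(\xi-\bar\xi)}\le e^{|\theta|^2/2}$ [17]. Integrating over a Gaussian $\theta$ and using $\chi/(1-\chi)=\kappa$, we get

$$\Lambda_1\le K\exp\Big[-\chi s_0^2\frac{rr'}{1+rr'}+\frac\kappa2|\bar\xi|^2\Big].\tag{14}$$

Fix a small $f_0=f_0(\kappa)\le1/32$. There are three cases.

First let $f,f'\le f_0$, so that $r\le2f'$ and $r'\le2f$. For $i\in S\setminus\tilde S$ the conditional mean of $\tilde h_i$ is $r\mu+O(p^{3/4})$. The conditional means of $x^TA\tilde y$ and $\tilde x^TAy$ are therefore $O(\mu\sqrt m(f+f'+p^{3/4}))$. The four matrices $xy^T,\tilde x\tilde y^T,x\tilde y^T,\tilde xy^T$ have Gram matrix within $O(f+f')$ of the identity, so $|\bar\xi|$ obeys the same bound. Hence

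$$\ln\Lambda\Lambda'\le K\mu^2m\big(f^2+f'^2+\sqrt p\,(f+f')+p^{3/2}\big).$$

For $e^2p\le f\le f_0$ we have $K\mu^2(f+\sqrt p)\le\ln(f/ep)$, as one sees by treating $f\le\sqrt p$ and $f>\sqrt p$ separately. In this range the probability of the overlap cancels the terms containing $f$. For $f<e^2p$ those terms are $O(\mu^2p^{3/2}m)$. The same applies to $f'$, so this case obeys (13).

Next let $\max(f,f')>f_0$ and $\kappa>0$. Drop the inequality conditions, at a cost $e^{Km}$. The conditional mean of $A$ then has squared Frobenius norm $2\mu^2m(1-fr/(1+r))$. Subtracting $2s_0^2/(1+rr')$ gives an upper bound for $|\bar\xi|^2$. We also have $r=f'+O(\varepsilon)$, $r'=f+O(\varepsilon)$ and $|\ln\beta|\le K\ln\mu$. Using $\kappa\le1$ in (14), we find

$$\ln\Lambda\le\mu^2m\Big[(1-\chi)\frac{ff'}{1+ff'}+o_\mu(1)\Big],$$

where $o_\mu(1)\to0$ as $\mu\to\infty$. The same bound holds for $\Lambda'$. The two overlaps have probability at most $\exp(2m-\mu^2m(f+f')/2)$. Since $2ff'/(1+ff')\le(f+f')/2$, the total exponent is at most $\mu^2m(-\chi f_0/2+o_\mu(1))$, which is negative.

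Finally let $\max(f,f')>f_0$ and $\kappa=0$. Now $\Lambda_1=1$. From $p\le e^{-\mu^2/2}/\mu$, the probability of $f$ times $\Lambda_0$ is at most

$$e^{Km}\big[(\mu\beta)^{-1}e^{-\mu^2\beta^2/8}\big]^{fm}.\tag{15}$$

Given the supports and $y$, the event $\beta\le\beta_0$ confines $\tilde y$ to a spherical cap. For $\beta_0\ge\rho/2$ its probability is therefore at most $e^{o(N)}(K\mu\beta_0/K_0)^m$. Summing over dyadic ranges of $\beta$, the part $\mu\beta\le\sqrt{K_0}$ contributes at most $(K/\sqrt{K_0})^m$ to the average of (15). The rest contributes at most $e^{Km-fK_0m/8}$.

The column factor has the same bound with $f'$, and the two averages are independent given the supports. Their product is less than one when $K_0$ is large. This proves (13). ∎

It remains to prove the Proposition. The difficulty is that changing one row of $A$ disturbs every equilibrium that uses this row. We therefore remove the equation of that row. Each candidate equilibrium becomes a line segment, and the row selects the segments that its hyperplane meets. The next lemma shows that a large, well-spread family of segments is met many times.

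**Lemma 3.** *Let $m\ge e^{-L}N$, $M\ge1$ and $1\le t^2\le mL^{-K}$. Let $\Gamma$ be a family of at most $4^N$ Borel subsets of line segments in*

$$\{(y,z)\in\mathbb R^N\times\mathbb R:\ y\cdot\mathbf 1=\sqrt m,\ |y|\le2L^3,\ |z|\le t\},$$

*of total length $|\Gamma|$. Suppose that every ball of radius $\rho$ meets the $y$-projections of at most $M$ members. Let $X$ count the members that meet the hyperplane $z=g\cdot y$, where $g$ is standard Gaussian, and put $Z_*=Me^{m/L}$. Then for large $N$*

$$\big\|\big(\ln|\Gamma|-\ln\max(X,Z_*)-L^Kt^2\big)_+\big\|_{L^2}\le L^Kt.$$

*Proof.* We may assume $|\Gamma|\ge Z_*$. We first derive two estimates, allowing $|z|\le2t$. Let $X(a)$ count the members meeting $z-g\cdot y=a$.

Parametrize each segment by arclength $\ell$ and let $\omega=\dot z-g\cdot\dot y$. Let $Y(a)\,da$ be the image of the measure $(1-\cos\omega)\,d\ell$ on $\Gamma$ under $z-g\cdot y$. Since $1-\cos\omega\le|\omega|$, we have $Y\le X$, and each member contributes at most 1 to $Y(a)$. The Fourier transform is

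$$\hat Y(q)=\int_\Gamma(1-\cos\omega)\,e^{iq(z-g\cdot y)}\,d\ell.$$

Cut each member into at most $L^K$ pieces of $y$-diameter at most $\rho/2$. Consider two pieces whose $y$-projections are at least $\rho/2$ apart. Expanding the cosines into exponentials shows that they contribute to $\mathbb E|\hat Y(q)|^2$ at most the product of their lengths times

$$4\exp\big[-\tfrac12(\rho|q|/2-2)_+^2\big]\le Ke^{-\rho^2q^2/16}.$$

Each piece has at most $L^KM$ closer neighbours. By Plancherel's identity, all closer pairs together contribute at most $L^KM|\Gamma|\le L^Ke^{-m/L}|\Gamma|^2$ to the integral over $q$, in absolute value.

Let $Y_0$ be the part of $Y$ with frequencies $\rho^2q^2\le16m/L$. The two bounds give

$$\mathbb E\|Y-Y_0\|_2^2\le L^Ke^{-m/L}|\Gamma|^2,\qquad
\mathbb E\int|\hat Y_0(q)|^2e^{\rho^2q^2/32}\,dq\le L^K|\Gamma|^2.$$

By Cauchy–Schwarz, $Y_0$ is entire with $|Y_0(\zeta)|\le\Omega|\Gamma|e^{K|\zeta|^2/\rho^2}$, where $\mathbb E\Omega^2\le L^K$.

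Fix $1\le w\le\ln^2N$ and put $t'=2t+2L^3\sqrt{2w}$. Since $\dot z^2+|\dot y|^2=1$, at any given point of $\Gamma$ the probability that $1-\cos\omega<e^{-2w}$ or $|z-g\cdot y|>t'$ is at most $Ke^{-w}$. By Markov's inequality, outside an event of probability $Ke^{-w}$,

$$\int_{-t'}^{t'}Y\ge\tfrac12e^{-2w}|\Gamma|,\qquad\Omega\le L^Ke^w,\qquad\|Y-Y_0\|_2\le e^{-m/(3L)}|\Gamma|.\tag{16}$$

In particular $|Y_0(a_0)|\ge e^{-2w}|\Gamma|/(8t')$ at some real $a_0$ with $|a_0|\le t'$.

We now use the minimum modulus theorem [18]. Suppose a function is holomorphic in $|\zeta-a_0|\le2eR$ and bounded there by $e^D$ times its nonzero modulus at $a_0$. Then for $0<\vartheta<1$ its modulus in $|\zeta-a_0|\le R$ is at least $(\vartheta/e)^{KD}$ times that value, outside discs whose diameters sum to at most $\vartheta R$. For $Y_0$ we take $R=2t'$ and may take $D=L^K(t^2+w)$.

Choose $\vartheta=t/(16t')$. Then $D\ln(e/\vartheta)\le L^K(t^2+w^2)$, which is much smaller than $m/L$ by the restriction on $t$. By (16) we can therefore replace $Y_0$ by $Y$ outside a set of exponentially small measure. This gives the first estimate,

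$$\mathbb P\Big(\int_{-t/4}^{t/4}X(a)\,da<e^{-L^K(t^2+w^2)}|\Gamma|\Big)\le Ke^{-w}.\tag{17}$$

For $t\le2$ choose instead $\vartheta=e^{-w-L}/(2t')$. By Fubini's theorem, some deterministic $a\in[0,\sqrt{m/N}]$ satisfies $\mathbb P(X(a)<e^{-L^Kw^2}|\Gamma|)\le Ke^{-w}$. Changing the level from 0 to $a$ amounts to shifting $g$ by $a\mathbf 1/\sqrt m$, a vector of length at most one. Cauchy–Schwarz for the Gaussian likelihood ratio gives the second estimate,

$$\mathbb P\big(X<e^{-L^Kw^2}|\Gamma|\big)\le Ke^{-w/2}.\tag{18}$$

Since $\ln|\Gamma|\le KN$, the range $w\le\ln^2N$ suffices to integrate these tails. Thus (18) proves the lemma for $t\le2$.

For $t>2$ write $g=(\sqrt3g_1+g_2)/2$ with $g_1,g_2$ independent and standard. The hyperplane becomes $z'=g_2\cdot y$, where $z'=\sqrt3\,(2z/\sqrt3-g_1\cdot y)$. Keep only the parts of the transformed family with $|z'|\le t/2$. Their length is at least the integral in (17), formed with $g_1$ and the heights $2z/\sqrt3$.

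We have thus halved $t$. In doing so we have lowered $\ln\max(|\Gamma|,Z_*)$ by at most $L^Kt^2$ plus a variable of $L^2$ norm at most $L^K$. Repeating until $t\le2$ and adding the losses proves the lemma. ∎

*Proof of the Proposition.* The hypothesis forces $\sigma\le3Lm/N$, and the conclusion is trivial unless $\sigma>L^K\sqrt\delta$. We may therefore assume $\delta\le L^{-K'}m/N$ with $K'$ as large as needed. Put $\tau=L^{-5}$ and $\gamma=L^{12}\delta$. As $|\kappa|<1$, we can write

$$A=A_1+\tau A_0,\qquad B=B_1+\tau B_0,$$

where $A_0,B_0$ are standard Gaussian matrices, independent of each other and of the Gaussian pair $(A_1,B_1)$. Let $\mathbb P_1$ denote probability conditional on $(A_1,B_1)$.

Let $\mathcal A$ be the event in the hypothesis. The set of $(A_1,B_1)$ with $\mathbb P_1(\mathcal A)\ge\frac12e^{-\delta N}$ has probability at least $\frac12e^{-\delta N}$. By Gaussian concentration, $(A_1,B_1)$ is typically within Frobenius distance $K\sqrt{\delta N}$ of this set. Shifting the noise and using Cauchy–Schwarz, we find that typically

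$$\mathbb P_1(\mathcal A)\ge e^{-K\delta N/\tau^2}\ge e^{-\gamma N/10}.\tag{19}$$

Given $(A,B)$ and a regular equilibrium, the entries of $A_0y$ are independent Gaussians of variance at most one. Their means $\tau(Ay-\kappa By)_i/(1-\kappa^2)$ have modulus at most one. Each such entry $\xi$ satisfies $\mathbb E\exp(\frac14\xi^21_{|\xi|>L})\le1+e^{-L^2/8}$. Consequently

$$\sum_i(A_0y)_i^2\,1_{|(A_0y)_i|>L}\le\gamma N\tag{20}$$

fails with conditional probability at most $e^{-\gamma N/5}$. The same holds for $B_0^Tx$. Combine this with (19) by Markov's inequality. Typically, with $\mathbb P_1$-probability at least $e^{-\gamma N}$, at least $\frac12e^{\sigma N}$ regular equilibria satisfy both versions of (20). Typically $A_1$ and $B_1$ are also tame. Fix such a pair. All further expectations refer to $\mathbb P_1$.

Assign to each of these equilibria a *profile* $\mathbf t$ of $2N$ numbers. For a row, $t_i=L$ if $|(A_0y)_i|\le L$, and $t_i=\lceil|(A_0y)_i|\rceil$ otherwise. For columns use $B_0^Tx$. Call an index *heavy* if $t_i>L$. Then $\sum_{\text{heavy}}t_i^2\le4\gamma N$, so there are at most $e^{KL\gamma N}$ profiles.

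For each profile let $\mathcal D_{\mathbf t}$ be the set of tuples $(S,T,x,y,u,v)$ with the following properties and their column analogues:

- $(S,T,y,u)$ is sharp for $A_1$;
- $z_i=(u-(A_1y)_i)/\tau$ satisfies $|z_i|\le t_i$ for $i\in S$ and $z_i\ge-t_i$ for $i\notin S$.

This set does not depend on $A_0,B_0$. It contains every one of the above equilibria with profile $\mathbf t$, because $\tau L\le\eta/4$ and at most $m/L^2$ indices are heavy. Let $Z_{\mathbf t}$ count all equilibria in $\mathcal D_{\mathbf t}$. By the pigeonhole principle, some fixed profile satisfies

$$\mathbb P_1\big(Z_{\mathbf t}\ge e^{(\sigma-KL\gamma)N}\big)\ge e^{-KL\gamma N}.\tag{21}$$

Take $M$ from Lemma 1 and put $F=\ln\max(Z_{\mathbf t},Z_*)$. This is a function of $2N$ independent blocks, the rows of $A_0$ and the columns of $B_0$.

Fix all blocks except row $i$ of $A_0$, which we call $g$. Rescale $(y,u,z_i)$ so that $y\cdot\mathbf 1=\sqrt m$. By sharpness the scaling factor lies in $[1,2L^3]$. For each pair $(S,T)$ the matrix $B$ determines $(x,v)$. We form a family $\Gamma$ as follows.

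- If $i\in S$, the other row equations determine a line of points $(y,z_i)$. Keep the subset on which all other equilibrium conditions and membership in $\mathcal D_{\mathbf t}$ hold. It yields an equilibrium exactly when it meets $z_i=g\cdot y$.
- If $i\notin S$, the equations determine a point. If it satisfies all other conditions, it is an equilibrium exactly when $g\cdot y\le z_i$. In that case include the unit segment $\{y\}\times[-2L^3t_i-1,-2L^3t_i]$.

Then $Z_{\mathbf t}\ge X$. Moreover $\mathbb E_gZ_{\mathbf t}\le K|\Gamma|$. This is clear for members of the second kind. For the first kind it follows from Rice's formula, since $|y|\ge1$ and the crossing intensity is at most $(2+|z_i|/|y|)\varphi(z_i/|y|)$.

By Lemma 1, Lemma 3 applies with $t=3L^3t_i$. Thus $V=F-\ln\max(|\Gamma|,Z_*)$ satisfies

$$\mathbb E_ge^V\le K,\qquad\|(V_--L^Kt_i^2)_+\|_{L^2(g)}\le L^Kt_i.\tag{22}$$

Columns of $B_0$ are treated in the same way.

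Let $0<\lambda\le\frac12$. For a heavy index, (22) and Jensen's inequality give

$$\ln\mathbb E_ge^{\lambda(F-\mathbb E_gF)}\le\lambda L^Kt_i^2.$$

For any other index, the inequality $e^{\lambda V}\le1+\lambda V+\frac12\lambda^2V^2e^{\lambda V_+}$ bounds the same quantity by $\lambda^2L^K$. Both bounds are uniform in the other blocks. Exposing the blocks in turn therefore yields

$$\ln\mathbb Ee^{\lambda(F-\mathbb EF)}\le L^K(\lambda^2+\lambda\gamma)N.$$

Comparison with (21) at $\lambda=\sqrt\gamma$ shows that

$$\mathbb EF\ge(\sigma-L^K\sqrt\gamma)N.$$

For the lower tail, (22) writes $F-\mathbb E_gF$ as a sum of two centred variables. The first vanishes unless $i$ is heavy and is bounded by $L^Kt_i^2$. The second has $L^2$ norm at most $L^Kt_i$. The martingale differences of $F$ inherit this decomposition. The bounded parts sum to at most $L^K\gamma N$ in modulus, and the others form a martingale of variance at most $L^KN$. By Chebyshev's inequality, typically $F\ge(\sigma-L^K\sqrt\delta)N$. Since $Z_m\ge Z_{\mathbf t}$ and $Z_*\le e^{Km/L}$, the Proposition follows. ∎

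In conclusion, a large Gaussian bimatrix game typically has exponentially many Nash equilibria at every fixed correlation strictly between $-1$ and $1$. Suppose, for example, that both players' payoffs in the square game of [3] are perturbed by independent Gaussian noise of small fixed relative size $\epsilon$. Then $\kappa=-1/(1+\epsilon^2)$, and the minimax solution typically gives way to $\exp[N(\epsilon^2/2+O(\epsilon^4))]$ equilibria.

We have not determined the exact growth rate of the total number at a fixed $\kappa$, for which [8] gives a prediction, and our constant for $\kappa\ge0$ is very small. Other open cases are identical interests ($\kappa=1$), non-Gaussian payoffs, and the range $1+\kappa\sim1/N$, where Theorem 2 suggests that uniqueness is first lost.

---

[1] J. von Neumann, Math. Ann. **100**, 295 (1928).

[2] J. Nash, Ann. Math. **54**, 286 (1951).

[3] J. Berg and A. Engel, *Matrix games, mixed strategies, and statistical mechanics*, Phys. Rev. Lett. **81**, 4999 (1998).

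[4] R. Cosson and L. Massoulié, *The value of random zero-sum games*, arXiv:2601.07759.

[5] H. Zhou, *Equilibrium fluctuations and exact ties in random matrix games*, arXiv:2611.38719.

[6] J. Berg and M. Weigt, Europhys. Lett. **48**, 129 (1999).

[7] A. McLennan and J. Berg, Games Econ. Behav. **51**, 264 (2005).

[8] J. Berg, *Statistical mechanics of random two-player games*, Phys. Rev. E **61**, 2327 (2000).

[9] I. Bárány, S. Vempala and A. Vetta, Random Struct. Algorithms **31**, 391 (2007).

[10] A. Frieze, Discrete Math. **81**, 171 (1990).

[11] E. Subag, Ann. Probab. **45**, 3385 (2017).

[12] D. J. Thouless, P. W. Anderson and R. G. Palmer, Philos. Mag. **35**, 593 (1977). For random game dynamics see M. Opper and S. Diederich, Phys. Rev. Lett. **69**, 1616 (1992).

[13] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II (Springer, 2011); C. Xu, *Sharp threshold for the Ising perceptron model*, Ann. Probab. **49** (2021); S. Nakajima and N. Sun, *Sharp threshold sequence and universality for Ising perceptron models*, SODA (2023).

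[14] S. M. Berman, Trans. Amer. Math. Soc. **137**, 277 (1969).

[15] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Chapter 6.

[16] Z. Šidák, J. Amer. Statist. Assoc. **62**, 626 (1967). For a centred Gaussian vector, $\mathbb P(|g_i|\le c_i\text{ for all }i)\ge\prod_i\mathbb P(|g_i|\le c_i)$.

[17] This is the Laplace transform bound for measures that are log-concave relative to a standard Gaussian. See M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001), Chapter 5.

[18] B. Ya. Levin, *Distribution of Zeros of Entire Functions* (AMS, 1964), Chapter I, Theorem 11.
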